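\documentclass[journal]{IEEEtran}
\usepackage{amsthm}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}

\newcommand{\real}{\mathbb{R}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\tr}{^\intercal}
\newcommand{\anom}{a_{\textup{nom}}}
\newcommand{\acbf}{a_{\textup{CBF}}}
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\setdef}[2]{\{#1 \; | \; #2\}}
\newcommand{\oprocend}{\relax\ifmmode\else\unskip\hfill\fi\hbox{$\bullet$}}

\begin{document}
\title{Curvature Limits of the\\ Accelerated Safe Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
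\maketitle

\begin{abstract}
This letter studies how large the barrier gains of the accelerated safe gradient flow (A-SGF) must be when the constraints are curved. For every sufficiently small damping and every pair of gains, we construct a planar norm ball over which the A-SGF for $\frac12\|x\|^2$ has a periodic orbit. Let the condition number $\kappa$ and a scale-free curvature bound $\beta$ exceed absolute constants. For the nominal damping and gains with $1/\sqrt\kappa\le c_1\le\min\{c_2,\sqrt\kappa\}$, worst-case convergence requires $c_2=\Omega(\beta\sqrt\kappa)$, and a gain of this order suffices for the nominal rate. The earlier guarantee needs a gain of order at least $\kappa^{3/2}$. Moreover, any constant damping and linear gains that converge on the whole class give a stiffness ratio $\Omega(\kappa)$ on a simple quadratic program, no better in order than that of the unaccelerated flow. An explicit, nearly circular constraint exhibits nonconvergence from an open set of initial states for a range of gains. The counterexamples start with nonzero velocity.
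\end{abstract}

\section{Introduction}
The accelerated safe gradient flow (A-SGF) of Gao and Mart\'inez~\cite{GM} solves a strongly convex program by passing the heavy-ball acceleration through a second-order control barrier function (CBF) filter. It keeps the anytime feasibility of the safe gradient flow (SGF)~\cite{AC}, and aims to replace the rate $1/\kappa$ by $1/\sqrt\kappa$, where $\kappa$ is the condition number. The filter has two gains. In~\cite{GM}, the faster rate is proved for $c_1=1/\sqrt\kappa$ and for $c_2$ above a threshold of order at least $\kappa^{3/2}$.

The size of this threshold decides whether anything has been gained. Any flow can be sped up by rescaling time, so a continuous-time rate must be compared with the fastest time scale of the dynamics~\cite{MJ20}. When a constraint is active, $-c_1$ and $-c_2$ are eigenvalues of the A-SGF. To keep the full acceleration in this sense, one would need gains that stay bounded as $\kappa$ grows.

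Safety filters are known to be able to destroy convergence. First-order filters can create limit cycles and unbounded trajectories~\cite{MCDC}, and divergence or oscillation occurs even for linear plants with one affine barrier~\cite{MMA,Kiss}. These works do not relate the gains to the conditioning of an objective. In optimization, cycles show that the discrete heavy-ball method does not accelerate~\cite{LRP,GTD}. Those cycles are effects of discretization, since the unconstrained heavy-ball flow dissipates energy. Curved constraints are not in themselves an obstacle either: Muehlebach and Jordan~\cite{MJ23} obtain accelerated rates by constraining the velocity and allowing it to jump.

We show that curvature is an obstacle for the second-order filter, and we quantify it by a scale-free number $\beta$. There are four contributions. First, for small damping and any smooth Lipschitz class-$\mathcal K$ functions, we construct a periodic orbit on a planar problem with one constraint and an interior minimizer. Second, we prove a matching convergence theorem. For large $\kappa$ and $\beta$, nominal damping, and $1/\sqrt\kappa\le c_1\le\min\{c_2,\sqrt\kappa\}$, the worst-case threshold for $c_2$ is $\Theta(\beta\sqrt\kappa)$. Third, we show that, once $\beta$ exceeds an absolute constant, no constant damping and linear gains combine worst-case convergence with a stiffness ratio $o(\kappa)$. Finally, we give an explicit constraint for which an open set of initial states fails to converge. As in~\cite{GM}, the initial state may be any point of the lifted safe set, and our examples use nonzero initial velocity.\footnote{\emph{Notation:} We write $[k]=\{1,\dots,k\}$ and $[a]_+=\max\{a,0\}$. The Euclidean norm and its induced matrix norm are $\|\cdot\|$, and $\|\cdot\|_1$ is the $1$-norm. Smooth means $C^\infty$, and a norm is called smooth if it is so away from the origin. The set $\mathcal K^e$ consists of the continuous, strictly increasing $\alpha:\real\to\real$ with $\alpha(0)=0$ that are unbounded above. The mean of a periodic function is $\mean{\cdot}$. We identify $\real^2$ with $\mathbb C$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute unless stated otherwise.}

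\section{Preliminaries and Problem Formulation}
This section defines the flow, with more freedom in its parameters than in~\cite{GM}, and the class of problems on which it is tested.

\subsection{Constrained Optimization and the A-SGF}
Consider
\begin{equation}\label{eq:opt}
\min_{x\in\real^n} J(x)\quad\text{s.t.}\quad h_i(x)\ge0,\ i\in[k].
\end{equation}

\begin{assumption}[Convexity]\label{as:cvx}
The function $J\in C^2$ is $L$-smooth and $\mu$-strongly convex, each $h_i\in C^3$ is concave, and some point satisfies all constraints strictly.\oprocend
\end{assumption}

Let $x^\star$ be the minimizer, and set $f:=J/L$, $\kappa:=L/\mu$, $s:=1/\sqrt\kappa$ and $p:=\nabla f(x^\star)$.

A \emph{tuning} consists of a damping $\gamma>0$ and smooth functions $\alpha_1,\alpha_2\in\mathcal K^e$ with $\alpha_j'\le c_j$. It is \emph{linear} if $\alpha_j(y)=c_jy$. Along $\dot x=v$, $\dot v=a$, we have $\dot h_i=\nabla h_i\tr v$ and $\ddot h_i=\nabla h_i\tr a+v\tr\nabla^2h_i\,v$. The high-order CBF construction~\cite{XB} gives
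\begin{align*}
\varphi_{i,1}&:=\dot h_i+\alpha_1(h_i),\\
\varphi_{i,2}&:=\dot\varphi_{i,1}+\alpha_2(\varphi_{i,1})=\ddot h_i+A(h_i,\dot h_i),
\end{align*}
where $A(y,y'):=\alpha_1'(y)y'+\alpha_2(y'+\alpha_1(y))$. For a linear tuning, $A(y,y')=(c_1+c_2)y'+c_1c_2y$.

\begin{definition}[A-SGF~\cite{GM}]
Let $\anom:=-\gamma v-\nabla f(x)$. The A-SGF is $\dot x=v$, $\dot v=\acbf(x,v)$, where $\acbf$ solves
\begin{equation}\label{eq:qp}
\min_a\ \tfrac12\|a-\anom\|^2\ \ \text{s.t.}\ \ \varphi_{i,2}(x,v;a)\ge0,\ i\in[k].
\end{equation}
The lifted safe set $\mathcal S$ consists of the states with $h_i\ge0$ and $\varphi_{i,1}\ge0$ for all $i$.\oprocend
\end{definition}

The flow in~\cite{GM} has a linear tuning and the \emph{nominal damping} $\gamma=2s$. Since~\eqref{eq:qp} is a convex quadratic program, a feasible $a$ solves it if and only if, for some $\lambda\in\real^k_{\ge0}$,
\begin{equation}\label{eq:kkt}
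a=\anom+\textstyle\sum_i\lambda_i\nabla h_i(x),\qquad\lambda_i\varphi_{i,2}=0.
\end{equation}

\subsection{The Curvature Number}
For $y\in\real^n$, the usual accelerated energy~\cite{WRJ} centered at $y$ is
\[
W_y(x,v):=f(x)-f(y)+\tfrac12\|v+s(x-y)\|^2,
\]
and we write $W:=W_{x^\star}$. An \emph{instance} is a problem satisfying Assumption~\ref{as:cvx} together with an initial state $(x_0,v_0)\in\mathcal S$.

\begin{definition}[Problem class]\label{def:class}
An instance with $L/\mu=\kappa$ belongs to $\mathcal P(\kappa,\beta)$ if there are $\bar x\in\real^n$, $\sigma,\mathcal E>0$ and $H\ge0$ such that $H\mathcal E/\sigma\le\beta$ and, for all $i$,
\begin{gather*}
W(x_0,v_0)+[p\tr v_0]_++f(\bar x)-f(x^\star)\le\mathcal E,\quad h_i(\bar x)\ge\sigma,\\
\|\nabla^2h_i(x)\|\le H\quad\text{whenever }\|x-x^\star\|\le5\sqrt{\kappa\mathcal E}.
\end{gather*}
\end{definition}

Thus $\beta$ bounds curvature times energy, divided by the Slater margin. It does not depend on the units of $x$, $J$ or $h$. Every instance belongs to $\mathcal P(\kappa,\beta)$ for some finite $\beta$.

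\subsection{Problem Formulation}
\begin{problem}
Determine how large the gains must be for the A-SGF to converge on every instance in $\mathcal P(\kappa,\beta)$. Decide whether some linear tuning with this property is accelerated relative to its own fastest time scale.\oprocend
\end{problem}

\section{Curvature-Induced Periodic Orbits}\label{sec:lower}
Fix a smooth, convex, nondecreasing $\Phi$ that is constant on $[0,\frac14]$ and equals the identity on $[\frac12,\infty)$. Given a smooth norm $\psi$ on $\real^2$ and $b\ge1$, the \emph{norm-ball problem} has
\begin{equation}\label{eq:ball}
J(x)=\tfrac12\|x\|^2,\qquad h(x)=b-\Phi(\psi(x)).
\end{equation}
The function $h$ is smooth and concave, the feasible set is $\{\psi\le b\}$, $x^\star=0$, and $h(0)\ge\frac12$. Assumption~\ref{as:cvx} holds with $L=1$ and $\mu=1/\kappa$ for every $\kappa\ge1$. To make $\kappa$ the exact condition number, add $x_3^2/(2\kappa)$ to $J$ and keep $x_3=0$; nothing below changes.

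\begin{lemma}[Well-posedness]\label{lem:lip}
For~\eqref{eq:ball} and any tuning, \eqref{eq:qp} is strictly feasible and $\acbf$ is locally Lipschitz on all of $\real^4$.
\end{lemma}

\begin{proof}
Where $\nabla h\ne0$, strict feasibility is clear, and
$\acbf=\anom+[-\varphi_2(x,v;\anom)]_+\nabla h/\|\nabla h\|^2$.
If $\nabla h(x)=0$, then $h(x)=h(0)$ and $\Phi'(\psi(x))=0$. As $\Phi'\ge0$, also $\Phi''(\psi(x))=0$, so $\nabla^2h(x)=0$. Hence $\varphi_2=\alpha_2(\alpha_1(h(0)))>0$ for every $a$, and $\acbf=\anom$ near $(x,v)$.
\end{proof}

By~\eqref{eq:kkt}, the mechanical energy obeys
\[
\tfrac{\diff}{\diff t}\big(f(x)+\tfrac12\|v\|^2\big)=-\gamma\|v\|^2+\lambda\dot h .
\]
The filter therefore supplies energy whenever it acts on a state that is moving \emph{away} from the boundary. A sharp bend in the level sets of $h$ can trigger such an action through the term $v\tr\nabla^2h\,v$. To balance friction, $\dot h$ only needs to be of order $\gamma$ at these bends.

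As in the roots-of-unity construction of~\cite{GTD}, we choose a rotationally symmetric cycle first and fit the problem to it. Here the unknown is the constraint. We begin by prescribing the signal $\eta(t)=h(x(t))$. Define
\[
\Gamma:=(1+\gamma c_1)(1+\gamma c_2).
\]

\begin{lemma}[Barrier profile]\label{lem:profile}
For every tuning, there are $T=O(\gamma)$, a smooth $T$-periodic function $\eta$, and an interval $I\subset(0,T)$ such that
\begin{enumerate}
\item[(i)] $\ddot\eta\le1$ everywhere, and $4\gamma\le\dot\eta\le8\gamma$ on $I$;
\item[(ii)] $\ddot\eta+A(\eta,\dot\eta)\ge0$ everywhere, with equality on $I$;
\item[(iii)] $\eta\ge0$ and $\dot\eta+\alpha_1(\eta)\ge0$;
\item[(iv)] $|\dot\eta|\le T$, $|\ddot\eta|=O(\Gamma)$ and $T/|I|=O(\Gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a smooth $\chi:\real\to[0,1]$ that equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$. Let $\nu:=8\gamma$ and $T:=(3+\max|\chi'|+\max|\chi''|)\nu$. Consider the box
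\[
\mathcal B:=[\eta_0-\nu T,\eta_0+\nu T]\times[-T,T].
\]
The minimum of $A$ over $\mathcal B$ is continuous in $\eta_0$, is at most $0$ for $\eta_0=0$, and tends to infinity with $\eta_0$. Choose $\eta_0$ so that it equals $1$. The bounds $0\le\alpha_j'\le c_j$ give
\[
\bar A:=\max_{\mathcal B}A\le1+2T(c_1+c_2)+2\nu Tc_1c_2=O(\Gamma).
\]
Let $t_1:=\nu/(6\bar A)$ and $I:=[t_1,2t_1]$, and note that $3t_1\le T/3$. Take a smooth $\omega:\real\to[0,1]$, supported in $[0,3t_1]$ and equal to $1$ on $I$. Solve
\[
\ddot y=-\omega(t)A(y,\dot y),\qquad y(0)=\eta_0,\quad\dot y(0)=\nu .
\]
While $(y,\dot y)\in\mathcal B$, the slope $\dot y$ is nonincreasing and drops by at most $3t_1\bar A=\nu/2$. The solution thus stays in $\mathcal B$ on $[-T,T]$, with $\nu/2\le\dot y\le\nu$. On $[0,T]$, set
\[
\eta(t):=y(t)-\chi(t/T)z(t),\quad z(t):=y(t)-y(t-T).
\]
This equals $y(t)$ near $t=0$ and $y(t-T)$ near $t=T$, so its periodic extension is smooth.

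On $[0,T/3]$ we have $\eta=y$ and $-A\le\ddot\eta\le0$, with $\ddot\eta=-A$ on $I$. On $[T/3,T]$ we have $|z|\le\nu T$, $|\dot z|\le\nu/2$ and $\ddot z=0$, so $|\ddot\eta|\le1$ by the choice of $T$. This proves (i). The function $\dot\eta$ has a zero within time $T$ both before and after any $t$, so $\ddot\eta\le1$ gives $|\dot\eta|\le T$, and (iv) follows. Each $\eta(t)$ is a convex combination of values of $y$. Hence $(\eta,\dot\eta)\in\mathcal B$ and $A(\eta,\dot\eta)\ge1$, which completes (ii).

Finally, $\varphi:=\dot\eta+\alpha_1(\eta)$ satisfies $\dot\varphi+\alpha_2(\varphi)\ge0$. Evaluating at a minimum of $\varphi$ shows $\varphi\ge0$. Evaluating $\varphi\ge0$ at a minimum of $\eta$ shows $\eta\ge0$.
\end{proof}

The next result realizes this profile. Homogeneity of the norm reduces the task to a linear system for $\|x\|^2$ and $\|\dot x\|^2$.

\begin{proposition}[Realization by a norm]\label{prop:real}
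Let $\eta$ be as in Lemma~\ref{lem:profile}, with $T$ below a sufficiently small absolute constant. There are a norm-ball problem with $\sup\|\nabla^2h\|=O(\Gamma)$, a nonconstant periodic curve $x(t)$ with $\|x\|\le1$ and $\|\dot x\|\le2$, and a function $\lambda\ge0$ supported in $I+T\mathbb Z$, such that
\begin{equation}\label{eq:real}
h(x(t))=\eta(t),\qquad\ddot x+\gamma\dot x+x=\lambda\nabla h(x).
\end{equation}
\end{proposition}

\begin{proof}
Note that $4\gamma\le T$. Choose a smooth $T$-periodic $\lambda\ge0$, supported in $I+T\mathbb Z$, with $\max\lambda\le2\mean{\lambda}T/|I|$. Scale it so that $\mean{\lambda\dot\eta}=\gamma$. Then $\frac18\le\mean\lambda\le\frac14$ and $\lambda=O(\Gamma)$. For a parameter $\zeta\in[\frac12,\frac34]$, define $b$ and $g:=b-\eta$ by $\mean{\lambda g}=\zeta$. The $\lambda$-weighted mean of $g$ lies in $[2,6]$, and $g$ varies by at most $T^2$. Therefore $\frac32\le g\le7$ and $b\ge\frac32$.

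\emph{The curve.} Consider the system
\begin{equation}\label{eq:lin}
\begin{aligned}
\ddot u&=E-\gamma\dot u-2u-\lambda g,\\
\dot E&=-2\gamma E-2\dot u+2\lambda\dot\eta .
\end{aligned}
\end{equation}
Its characteristic polynomial $(z+\gamma)(z^2+2\gamma z+4)$ is Hurwitz. It thus has a unique $T$-periodic solution, which is continuous in $\zeta$. Taking means gives $\mean E=1$ and $2\mean u=1-\zeta$.

Let $M:=\max|\dot u|+\max|E-1|$, so that $|u-\mean u|\le TM$. Both $\dot u$ and $E-1$ vanish somewhere, and $\int_0^T\lambda\le T/4$. Hence
\[
M\le\int_0^T(|\ddot u|+|\dot E|)\,\diff t=O\big(T(1+M)\big),
\]
and $M=O(T)$ for small $T$. We may therefore define
\[
x:=\sqrt{2u}\,e^{\im\theta},\qquad
\dot\theta:=\frac{\sqrt{2uE-\dot u^2}}{2u},\quad\theta(0):=0 .
\]
Then $\|x\|^2=2u\le1$, $\|\dot x\|^2=E\le4$, and $\dot\theta=(1-\zeta)^{-1/2}+O(T)$. As $\zeta$ goes from $\frac12$ to $\frac34$, the number $2\pi/\theta(T)$ moves continuously from $\sqrt2\pi/T+O(1)$ to $\pi/T+O(1)$. Fix $\zeta$ so that it is an even integer $N$. Then $x(t+T)=e^{2\pi\im/N}x(t)$. The curve is closed and symmetric about the origin, and it meets every ray from the origin once.

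\emph{The constraint.} Define $\psi(\varrho\,x(t)):=\varrho\,g(t)$ for $\varrho\ge0$. This function is even and positively homogeneous, and it is positive and smooth away from $0$. Along the curve,
\begin{equation}\label{eq:euler}
\nabla\psi\tr x=g,\qquad\nabla\psi\tr\dot x=-\dot\eta,\qquad\nabla^2\psi\,x=0 .
\end{equation}
Let $d:=\ddot x+\gamma\dot x+x+\lambda\nabla\psi(x)$. By~\eqref{eq:euler}, the two equations in~\eqref{eq:lin} say that $d\tr x=0$ and $d\tr\dot x=0$. Since $x$ and $\dot x$ are independent, $d=0$. Differentiating the second identity in~\eqref{eq:euler} now gives
\begin{equation}\label{eq:hess}
\dot x\tr\nabla^2\psi\,\dot x=g-\ddot\eta-\gamma\dot\eta+\lambda\|\nabla\psi\|^2 .
\end{equation}
The right side is at least $\frac12-T^2>0$. Together with $\nabla^2\psi\,x=0$, this shows $\nabla^2\psi\succeq0$ on the curve, and by homogeneity on $\real^2\setminus\{0\}$. So $\psi$ is convex on every line that misses the origin, and by continuity on all lines. It is therefore a smooth norm. As $g>\frac12$, we have $h=b-\psi$ near the curve, and~\eqref{eq:real} holds.

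\emph{The curvature.} The vectors $x$ and $\dot x$ have lengths $\Theta(1)$ and inner product $O(T)$. Thus~\eqref{eq:euler} and~\eqref{eq:hess} give $\|\nabla\psi\|=O(1)$ and $\|\nabla^2\psi\|=O(\Gamma)$ on the curve. By homogeneity, such bounds hold on $\{\psi\ge\frac14\}$, where $\nabla^2h=-\Phi''\nabla\psi\nabla\psi\tr-\Phi'\nabla^2\psi$. Elsewhere $h$ is constant.
\end{proof}

\begin{theorem}[Periodic orbits]\label{thm:cycle}
There are absolute constants $\gamma_0\in(0,1]$ and $C\ge1$ with the following property. For every tuning with $\gamma\le\gamma_0$, the A-SGF of some norm-ball problem has a nonconstant periodic orbit in $\mathcal S$. With any point of the orbit as initial state, this instance belongs to $\mathcal P(\kappa,\beta)$ for all $\kappa\ge1$ and all
\[
\beta\ge C(1+\gamma c_1)(1+\gamma c_2).
\]
\end{theorem}

\begin{proof}
Since $T=O(\gamma)$, Proposition~\ref{prop:real} applies for small $\gamma_0$. By~\eqref{eq:real} and Lemma~\ref{lem:profile}(ii), $a=\ddot x$ is feasible for~\eqref{eq:qp} and satisfies~\eqref{eq:kkt}. The curve is therefore a solution of the A-SGF. It is the only solution through its initial state by Lemma~\ref{lem:lip}, and it lies in $\mathcal S$ by Lemma~\ref{lem:profile}(iii). In Definition~\ref{def:class}, take $\bar x=0$, $\sigma=\frac12$, $\mathcal E=5$ and $H=O(\Gamma)$.
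\end{proof}

\begin{remark}
Feasibility of~\eqref{eq:qp} imposes a simpler restriction. For $h=1-\|x\|^2$, the program is infeasible at $x=0$ when $2\|v\|^2>c_1c_2$, so linear gains need $c_1c_2=\Omega(\beta)$. For $c_1=s$ this already gives $c_2=\Omega(\beta\sqrt\kappa)$, but it can be met by gains independent of $\kappa$. The obstruction in Theorem~\ref{thm:cycle} persists for such gains, and it occurs where the flow is everywhere well posed.\oprocend
\end{remark}

\section{Sharp Gain Conditions}\label{sec:upper}
We now prove a matching convergence result and then combine the two bounds. Through Theorem~\ref{thm:upper}, fix an instance in $\mathcal P(\kappa,\beta)$ and a linear tuning with
\begin{equation}\label{eq:gain}
\gamma=2s,\qquad s\le c_1\le c_2,\qquad c_2\ge200(1+\beta)\sqrt\kappa .
\end{equation}

\subsection{Dissipation at Two Centers}
Set $c:=c_1+c_2-s$, so that $c\ge c_2$ and $c\ge\frac32c_1$. The function $f_0:=f-\frac{s^2}2\|\cdot\|^2$ is convex and $1$-smooth. By~\cite[Thm.~2.1.5]{Nes}, its Bregman divergence $B(y,x):=f_0(y)-f_0(x)-\nabla f_0(x)\tr(y-x)$ is at least $\frac12\|\nabla f_0(y)-\nabla f_0(x)\|^2$. Write
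\[
\varepsilon:=x-x^\star,\quad w:=v+s\varepsilon,\quad r:=\nabla f_0(x)-\nabla f_0(x^\star).
\]
Let $\lambda^\star$ be a KKT multiplier of~\eqref{eq:opt} for the objective $f$. Concavity and complementary slackness give
\begin{equation}\label{eq:supp}
p\tr(y-x^\star)\ge\textstyle\sum_i\lambda_i^\star h_i(y),\qquad y\in\real^n .
\end{equation}
Taking $y=\bar x$ yields $\sigma\|\lambda^\star\|_1\le\mathcal E$, so $H\|\lambda^\star\|_1\le\beta$. On $\mathcal S$, every term of
\begin{equation}\label{eq:split}
W=p\tr\varepsilon+B(x,x^\star)+\tfrac{s^2}2\|\varepsilon\|^2+\tfrac12\|w\|^2
\end{equation}
is nonnegative. Hence $\|v\|^2\le4W$ and $\|r\|^2+\|w\|^2\le2W$. We work on the compact set
\[
\mathcal D:=\setdef{(x,v)\in\mathcal S}{W\le8\mathcal E},
\]
where $\|\varepsilon\|\le4\sqrt{\kappa\mathcal E}$ and $H\|v\|^2\le32\beta\sigma$.

On $\mathcal D$, the choice $a=c_1c_2(\bar x-x)-(c_1+c_2)v$ gives $\varphi_{i,2}\ge c_1c_2\sigma-H\|v\|^2>0$ by concavity. So~\eqref{eq:qp} is strictly feasible near $\mathcal D$. Its feasible set then varies continuously with the state, and so does its unique solution $\acbf$.

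The next lemma starts from the energy identity and the use of complementarity in~\cite[Sec.~IV]{GM}. We add the correction $p\tr v/c$ and leave the center $y$ free.

\begin{lemma}[Dissipation inequality]\label{lem:diss}
Let $U_y:=W_y+p\tr v/c$, and let $\lambda$ satisfy~\eqref{eq:kkt}. Along the A-SGF in $\mathcal D$,
\begin{align*}
\dot U_y+sU_y\le{}&-\tfrac s2\|v\|^2-sB(y,x)-s\textstyle\sum_i\lambda_ih_i(y)\\
&+\tfrac1{2c}(\|r\|^2+\|w\|^2)+\tfrac Hc\|v\|^2\|\lambda\|_1 .
\end{align*}
\end{lemma}

\begin{proof}
Let $q:=\sum_i\lambda_i\nabla h_i(x)$. Direct differentiation gives
\[
\dot W_y+sW_y=-\tfrac s2\|v\|^2-sB(y,x)+q\tr(v+s(x-y)).
\]
By concavity, the last term is at most $\sum_i\lambda_i(\dot h_i+sh_i(x)-sh_i(y))$. Next,
\[
\varphi_{i,2}=\ddot h_i+s\dot h_i+c(\dot h_i+sh_i)+(c_1-s)(c_2-s)h_i ,
\]
where the final term is nonnegative and $\ddot h_i+s\dot h_i\ge\nabla h_i\tr\dot w-H\|v\|^2$. Since $\lambda_i\varphi_{i,2}=0$,
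\[
c\textstyle\sum_i\lambda_i(\dot h_i+sh_i)\le-q\tr\dot w+H\|v\|^2\|\lambda\|_1 .
\]
The correction contributes $p\tr\dot w/c$ to $\dot U_y+sU_y$. Finally, the dynamics read $q-p=\dot w+r+sw$, so
\[
-(q-p)\tr\dot w\le\tfrac14\|r+sw\|^2\le\tfrac12(\|r\|^2+\|w\|^2).\qedhere
\]
\end{proof}

We use the center $x^\star$ to measure progress, and the center $\bar x$ to bound the time integral of the multipliers. Define
\[
V:=U_{x^\star}-\tfrac{s^2}4\|\varepsilon\|^2,\qquad\bar V:=U_{\bar x}.
\]

\begin{proposition}[Properties of $V$ and $\bar V$]\label{prop:V}
On $\mathcal D$, we have $V\ge W/4$ and $\bar V\ge-2\mathcal E$. Along the A-SGF in $\mathcal D$,
\begin{align}
\dot V+sV&\le\big(\tfrac Hc\|\lambda\|_1-\tfrac s4\big)\|v\|^2,\label{eq:V}\\
H\|\lambda\|_1&\le\beta\big(6-2\dot{\bar V}/(s\mathcal E)\big).\label{eq:mult}
\end{align}
\end{proposition}

\begin{proof}
Let $t_c:=3/(2c)\le1/c_1$. The segment from $x$ to $x+t_cv$ lies in the ball of Definition~\ref{def:class}, and $h_i+t_c\dot h_i\ge0$ on $\mathcal S$. Thus $h_i(x+t_cv)\ge-\frac12t_c^2H\|v\|^2$. Apply~\eqref{eq:supp} at $x+t_cv$ and multiply by $\frac23$:
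\[
\tfrac23p\tr\varepsilon+\tfrac1cp\tr v\ge-\tfrac{3\beta}{4c^2}\|v\|^2\ge-\tfrac1{12}W .
\]
With~\eqref{eq:split}, this gives $V\ge\frac13W-\frac1{12}W$. Since $W_{\bar x}\ge p\tr\varepsilon-\mathcal E$, it also gives $\bar V\ge-\mathcal E-\frac1{12}W\ge-2\mathcal E$.

The term $-\frac{s^2}4\|\varepsilon\|^2$ contributes $\frac s4(\|v\|^2-\|w\|^2)$ to $\dot V+sV$. So~\eqref{eq:V} follows from Lemma~\ref{lem:diss} with $y=x^\star$, using $B(x^\star,x)\ge\frac12\|r\|^2$ and $c\ge2/s$. With $y=\bar x$, the lemma gives
\begin{align*}
\dot{\bar V}+s\bar V&\le\tfrac{8\mathcal E}c-\big(s-\tfrac{32\beta}c\big)\sigma\|\lambda\|_1
\le s\mathcal E-\tfrac{s\sigma}2\|\lambda\|_1 .
\end{align*}
Hence $\sigma\|\lambda\|_1\le6\mathcal E-2\dot{\bar V}/s$. As $H\le\beta\sigma/\mathcal E$, \eqref{eq:mult} follows.
\end{proof}

\subsection{Gain Threshold and Stiffness}
\begin{theorem}[Sufficient gain]\label{thm:upper}
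Consider a linear tuning satisfying~\eqref{eq:gain} and an instance in $\mathcal P(\kappa,\beta)$. The A-SGF has a solution, and every maximal solution is defined on $[0,\infty)$, stays in $\mathcal S$, and satisfies $W\le8\mathcal Ee^{-st/2}$. Moreover, $e^{st}W$ is bounded along the solution. In particular, $J(x)-J(x^\star)$ and $\|x-x^\star\|^2$ decay at the nominal rate $s$.
\end{theorem}

\begin{proof}
Local solutions exist because $\acbf$ is continuous near $\mathcal D$. They stay in $\mathcal S$, since $\dot\varphi_{i,1}\ge-c_2\varphi_{i,1}$ and then $\dot h_i\ge-c_1h_i$.

Initially $V\le\mathcal E$. The inequality $s^2\|\bar x-x^\star\|^2\le2(f(\bar x)-f(x^\star))$ gives $W_{\bar x}\le2W+f(\bar x)-f(x^\star)$, so initially $\bar V\le2\mathcal E$. While the solution is in $\mathcal D$, integrating~\eqref{eq:mult} shows that its right side has integral at most $\beta(6t+8/s)$ over $[0,t]$. Now use $\|v\|^2\le16V$ in~\eqref{eq:V}, together with $16\beta/c\le0.08s$. Gr\"onwall's inequality yields
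\[
W\le4V\le4\mathcal Ee^{0.64-0.52st}\le7.6\,\mathcal Ee^{-st/2}.
\]
The solution therefore never leaves the compact set $\mathcal D$, exists for all time, and converges to $(x^\star,0)$.

By continuity, $\dot v$ has a limit, which must be $0$. Hence $\dot{\bar V}\to0$. Since $6\beta/c<s/4$, \eqref{eq:V} and~\eqref{eq:mult} give $\dot V\le-sV$ for all large $t$.
\end{proof}

For comparison, the threshold in~\cite[Sec.~IV]{GM}, with the Lagrangian Hessian bound proposed there, is at least $8(\kappa-1)\sqrt\kappa$. Theorem~\ref{thm:upper} lowers the exponent of $\kappa$ from $\frac32$ to $\frac12$. Neither this exponent nor the factor $\beta$ can be improved.

\begin{corollary}[Sharp gain threshold]\label{cor:sharp}
Let $\kappa\ge4/\gamma_0^2$ and $\beta\ge6C$. Consider a linear tuning with nominal damping and $s\le c_1\le\min\{c_2,\sqrt\kappa\}$.
\begin{enumerate}
\item[(i)] If $c_2\le\beta\sqrt\kappa/(12C)$, the A-SGF cycles on some instance in $\mathcal P(\kappa,\beta)$.
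\item[(ii)] If $c_2\ge400\beta\sqrt\kappa$, it converges at the nominal rate on every instance in $\mathcal P(\kappa,\beta)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), $\gamma\le\gamma_0$ and $C\Gamma\le3C(1+2sc_2)\le\beta$, so Theorem~\ref{thm:cycle} applies. Part (ii) follows from Theorem~\ref{thm:upper}.
\end{proof}

One might hope to avoid large gains by changing the damping. The next result shows that this only trades a fast mode for a slow one. The \emph{stiffness ratio} of a Hurwitz matrix with eigenvalues $z_j$ is $\max_j|z_j|/\min_j|\operatorname{Re}z_j|$. Consider the quadratic program
\begin{equation}\label{eq:test}
J=\tfrac12\big(x_1^2+x_2^2/\kappa+(x_3+1)^2\big),\qquad h=x_3 .
\end{equation}
Without the constraint, the nominal flow has stiffness ratio $\sqrt\kappa$. With it, the SGF with unit gain has ratio $\kappa$ at its equilibrium.

\begin{theorem}[No acceleration relative to stiffness]\label{thm:stiff}
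Let $\kappa\ge1$ and $\beta\ge4C$. Suppose that the A-SGF with a linear tuning, with arbitrary $\gamma,c_1,c_2>0$, converges on every instance in $\mathcal P(\kappa,\beta)$. Then its linearization at the equilibrium of~\eqref{eq:test} has stiffness ratio at least $\gamma_0\kappa/2$. Moreover, for any consistent explicit Runge--Kutta method and any fixed step, the linearized iteration has spectral radius at least $1-O(1/\kappa)$, with a constant that depends only on the method.
\end{theorem}

\begin{proof}
Let $\bar c:=\max\{1,c_1,c_2\}$. If $\gamma\bar c\le\gamma_0$, then $\gamma\le\gamma_0$ and $\Gamma\le4$, and Theorem~\ref{thm:cycle} contradicts convergence. So $\gamma\bar c>\gamma_0$.

Near the equilibrium of~\eqref{eq:test}, the filter is active and the flow is linear, with characteristic polynomial
\[
(z^2+\gamma z+1)(z^2+\gamma z+1/\kappa)(z+c_1)(z+c_2).
\]
Some root has modulus at least $\bar c$. A root $z_0$ of least modulus of the second factor satisfies $|z_0|\le s$ and $|\operatorname{Re}z_0|\le2/(\gamma\kappa)$. Indeed, either $\gamma\le2s$ and $\operatorname{Re}z_0=-\gamma/2$, or both roots are real and the other has modulus at least $\gamma/2$. The ratio is thus at least $\gamma\bar c\kappa/2$.

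The method has a stability polynomial $\mathcal R$ with $\mathcal R(0)=\mathcal R'(0)=1$, so $\{|\mathcal R|\le1\}$ is bounded. If the spectral radius is below $1$, the step $t_s$ is therefore $O(1/\bar c)$. Then $t_s|\operatorname{Re}z_0|$ and $|t_sz_0|^2$ are both $O(1/\kappa)$, and $|\mathcal R(t_sz_0)|\ge1-O(1/\kappa)$.
\end{proof}

\section{An Explicit Example}\label{sec:example}
The norm in Theorem~\ref{thm:cycle} depends on the tuning, and the theorem says nothing about neighboring trajectories. We now give a norm that is independent of the gains and traps an open set of initial states. Its unit circle repeats $N$ times the pattern of a tight arc, a gentle arc, and a straight segment.

Let $N\ge4$ be even and $\Delta:=2\pi/N$. Let $K_0$ be the $1$-periodic function equal to $3$, $1$ and $0$ on $[0,\frac14)$, $[\frac14,\frac12)$ and $[\frac12,1)$, respectively. Let $K_N$ be its convolution with a smooth probability density supported in $[-\frac1N,\frac1N]$. Both have mean $1$. Define
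\begin{gather*}
K(\ell):=K_N(\ell/\Delta),\qquad\vartheta(\ell):=\textstyle\int_0^\ell K,\\
X(\ell):=\frac1{e^{\im\Delta}-1}\int_\ell^{\ell+\Delta}e^{\im\vartheta(l)}\,\diff l .
\end{gather*}
Then $X'=e^{\im\vartheta}$ and $X(\ell+\Delta)=e^{\im\Delta}X(\ell)$. So $X$ is a closed curve, symmetric about the origin, with arclength $\ell$, curvature $0\le K\le3$ and total turning $2\pi$. It is the unit circle of a smooth norm $\psi_N$.

Write $X=(\tau-\im\rho)e^{\im\vartheta}$ with $\tau,\rho$ real. Then
\[
\tau-\im\rho=\frac{-\im}{2\sin(\Delta/2)}\int_\ell^{\ell+\Delta}e^{\im(\vartheta(l)-\vartheta(\ell)-\Delta/2)}\,\diff l .
\]
The phase lies in $[-\Delta/2,\Delta/2]$, so $\tau=O(\Delta)$ and $\rho=1+O(\Delta^2)$. In particular, $X$ is within $O(N^{-2})$ of the Euclidean unit circle.

Further, $\tau'=1-K\rho$, and $\tau=(\|X\|^2/2)'$ has mean zero. Hence $\tau(\Delta\xi)=\Delta\tau_0(\xi)+O(\Delta^2)$, where $\tau_0$ is the zero-mean primitive of $1-K_0$. It equals $\frac5{16}-2\xi$ on $[0,\frac14]$ and $-\frac3{16}$ on $[\frac14,\frac12]$. Therefore
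\begin{equation}\label{eq:chiral}
\int_0^{\Delta/2}\tau\,\diff\ell=-\frac{\Delta^2}{32}+O(\Delta^3).
\end{equation}
This asymmetry makes the filter act as a ratchet.

\begin{theorem}[Open set of nonconvergent states]\label{thm:open}
There is an absolute constant $\delta>0$ with the following property. Consider~\eqref{eq:ball} with $\psi=\psi_N$ and a linear tuning such that
\[
\gamma\le\delta/N,\qquad1\le c_1+c_2\le\delta N,\qquad b\ge1+\tfrac1{c_1c_2}.
\]
Then $\mathcal S$ contains a nonempty open set of initial states whose trajectories satisfy $\psi_N(x(t))\ge0.9$ for all $t\ge0$.
\end{theorem}

\begin{proof}
On $\{\psi_N>\frac12\}$, the flow is invariant under a common scaling of $x$, $v$ and $b$ by a factor of at least $1$. We may thus assume $b=1+1/(c_1c_2)$.

\emph{Equations of motion.} Write $x=gX(\ell)$ with $g=\psi_N(x)$, and set $P:=g^2\dot\ell$ and $m:=\ddot g+\gamma\dot g+g$. Since $\nabla h=\im e^{\im\vartheta}/\rho$, the tangential and normal components of~\eqref{eq:kkt} are
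\begin{equation}\label{eq:P}
\dot P=-\gamma P-gm\tau,\qquad\lambda/\rho=P^2K/g^3-m\rho .
\end{equation}
With $y:=g-1$, the constraint $\varphi_2\ge0$ reads
\[
m\le m_0:=2+(1-c_1c_2)y+(\gamma-c_1-c_2)\dot y .
\]
Complementarity therefore gives
\begin{equation}\label{eq:min}
m=\min\{P^2K/(g^3\rho),\,m_0\}.
\end{equation}
Let $D:=(\gamma+c_1+c_2)/2$ and $Q:=(1+c_1c_2)/2$. Then
\begin{equation}\label{eq:rad}
\ddot y+D\dot y+Qy=F:=m-m_0/2 .
\end{equation}
The hypotheses give $D,Q\ge\frac12$, $R:=Q/D^2\le\frac52$ and $D\Delta=O(\delta)$.

Let $Y:=Q|y|+D|\dot y|$. Take the initial states in the interior of $\mathcal S$ with $Y<\delta$ and $3<P<4$. This open set is nonempty, since $h>0$ and $\varphi_1>0$ where $Y=0$. Consider any interval $[0,t_*]$ on which $Y\le\frac1{20}$ and $P\ge2$. We show that both bounds hold there with a fixed margin.

\emph{One cell.} On $[0,t_*]$ we have $|g-1|\le0.1$ and $|m_0-2|\le0.1$. Call $j\Delta\le\ell\le(j+1)\Delta$ a cell. By~\eqref{eq:min}, $0\le m\le m_0$. Except on a fraction $O(\Delta)$ of each cell, $m=m_0$ on its first half and $m=0$ on its second half.

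Since $\dot\ell\ge1$, crossing a cell takes time at most $\Delta$. Also $\dot y$, $\ddot y$ and $\dot P/P$ are $O(1)$, and $|\dot m_0|\le2Q|\dot y|+2D|\ddot y|=O(D)$. During a crossing, $g$, $P$, $\dot\ell$ and $m_0$ are thus constant up to factors $1+O(\delta)$.

\emph{Angular motion.} By~\eqref{eq:P}, $\diff P/\diff\ell=-\gamma g^2-g^3m\tau/P$. So $P$ varies by $O(\Delta^2)$ within a cell. By~\eqref{eq:chiral} and $\gamma\le\delta\Delta$, its increment over a full cell is
\[
\Delta^2\Big(\frac{g^3m_0}{32P}+O(\delta)\Big),
\]
with $g$, $m_0$ and $P$ evaluated at entry. For small $\delta$, this is positive whenever $P\le5$. Induction over the cells gives $P\ge3-O(\Delta^2)\ge\frac52$.

\emph{Radial motion.} We have $F=O(1)$, and its time average over a full crossing is $O(\delta)$. Let $F_1$ equal this average on each full crossing, and $0$ on the partial crossings at the two ends. Then $F_2(t):=\int_0^t(F-F_1)=O(\Delta)$. Put $z:=(Qy,\,D(\dot y-F_2))$. In the time variable $Dt$, \eqref{eq:rad} becomes
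\[
z'=\begin{bmatrix}0&R\\-1&-1\end{bmatrix}z+\begin{bmatrix}R\,DF_2\\F_1-DF_2\end{bmatrix},
\]
where $F_1$ and $DF_2$ are $O(\delta)$. The transition matrix is
\[
\begin{bmatrix}G'+G&RG\\-G&G'\end{bmatrix},
\]
where $G''+G'+RG=0$, $G(0)=0$ and $G'(0)=1$.

On $[0,\infty)$, the sup norms of $G,G'$ and the $L^1$ norms of $RG,G'$ are bounded uniformly in $R\in(0,\frac52]$. For $R\ge\frac3{16}$, this follows from uniform exponential stability on a compact parameter set. For smaller $R$, we have $G(t)=(e^{-a_1t}-e^{-a_2t})/(a_2-a_1)$ with $a_1+a_2=1$, $a_1a_2=R$ and $a_2-a_1\ge\frac12$. Then $G$ is unimodal, $0\le G\le2$, $|G'|\le2$ and $R\int G=1$. Variation of constants now gives $\|z\|=O(\delta)$, and so $Y=O(\delta)\le\frac1{40}$.

By continuity, the bounds $Y\le\frac1{20}$ and $P\ge2$ are never violated. Since $\dot P/P$ is bounded, the solution exists for all time.
\end{proof}

For the nominal damping and large $\kappa$, let $N$ be the largest even integer below $\delta\sqrt\kappa/2$, and let $b=1+2\sqrt\kappa$. The feasible set is then a disc up to a relative error $O(1/\kappa)$. On this single problem, every pair of gains $c_1,c_2\ge s$ with $1\le c_1+c_2\le\delta^2\sqrt\kappa/4$ has an open set of safe initial states from which the A-SGF does not converge.

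\section{Conclusion}
Under curved constraints, the second-order filter can supply enough energy to sustain a cycle. In the range of Corollary~\ref{cor:sharp}, a gain of order $\beta\sqrt\kappa$ is necessary to prevent this and sufficient for the nominal rate. For $\beta$ above an absolute constant, every linear tuning that converges on the whole class has stiffness ratio $\Omega(\kappa)$ on~\eqref{eq:test}. The lower bounds do not cover initialization restricted to rest, uniform bounds on the third derivatives of the constraints, time-varying parameters, or implicit integration of the filter.

\end{document}
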